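# Can Sampling Hide a Domain Gap? A Sharp Converse for Graphon Transfer Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) bound the output shift of a graph model between two sampled graphs by two sampling errors plus the operator-norm mismatch of the generating graphons. We determine how far these terms can cancel. For arbitrary measurable graphons, the distance between two independent $n$-node samples falls below the mismatch by at most $O(n^{-1/6}\log^{1/3}n)$, even when the sampling errors decay only logarithmically. We construct graphons for which the shortfall is $n^{-1/6}$ up to logarithms, so the exponent is exact. We also show that, as a bound for all stable models, the three-term decomposition is optimal for *every* pair of domains, up to a factor of five and this additive error.

## 1 Introduction

Transfer guarantees for graph models usually pass through a limit object. Given graphs $G_1\sim W_1$ and $G_2\sim W_2$, one moves from $G_1$ to $W_1$, then to $W_2$, and then to $G_2$. For Lipschitz backbones with stable positional encodings (PEs), Zhu et al. (2026, Theorem 4.11) obtain in this way

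$$\text{output gap}\le L\,(\varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2).$$

They advise treating graph size and generator mismatch as separate targets of data curation.

An upper bound does not show that all three costs must be paid. Graphs are compared up to relabeling, and the relabeling can exploit the sampling noise. Two samples might therefore be closer than their generators. The triangle inequality limits this effect only to $\varepsilon_1+\varepsilon_2$. Without smoothness, these errors can be as large as a constant times $(\log n)^{-1/2}$ (Klopp and Verzelen, 2019).

**Our contributions.** (i) We prove that sampling hides at most $n^{-1/6}$ of the mismatch, up to logarithms, with no assumption on smoothness, rank or eigengaps. (ii) We derive a two-sided form of the decomposition that holds for each pair of domains. (iii) We construct domains attaining the exponent $1/6$. A second example shows that no constant factor can replace the additive error.

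## 2 Related Work

**Graphon Transferability.** Ruiz et al. (2020) and Maskey et al. (2023) compare graphs through a common graphon. Zhu et al. (2026) add the mismatch term and PE stability. For Lipschitz graphons, their Theorem 4.3 makes the sampling errors, and hence any cancellation, $O(n^{-1/2})$. Their decomposition itself needs no smoothness, and we study it in that generality.

**Distances Between Samples.** The classical sampling lemma preserves cut distances to within $O((\log n)^{-1/2})$ (Lovász, 2012, Lemma 10.16). For Wasserstein distances on a fixed space, convexity controls downward bias, but our alignment objective is not convex. Zhang et al. (2024) prove two-sample lower bounds for Gromov–Wasserstein and Procrustes distances in fixed dimension. We know of no earlier determination of the cancellation exponent for graphons.

**Graph Alignment.** On finite graphs, our distance is the optimal-transport spectral distance of Breitung et al. (2026). Their integrality-gap examples use markers recognized by degree and shifts along branches. Our construction uses both devices, together with a snowflake embedding in the style of Assouad (1983). Describing an alignment by a few sampled pairs goes back to Arora et al. (2002) and Fischer and Matsliah (2008).

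## 3 Preliminaries

**Graphs and graphons.** A graphon is a symmetric measurable $W:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\mu)$. It can always be pulled back to $[0,1]$. A weighted graph is a graphon on a finite uniform space.

We use the sampling model of Zhu et al.: draw independent $x_1,\dots,x_n\sim\mu$ and set $A_{ij}=W(x_i,x_j)$. This amounts to replacing $\mu$ by the empirical measure $\hat\mu$.

**Distance.** Let $\|K\|_\gamma$ be the operator norm of a kernel $K$ on $L^2(\gamma)$. Define

$$(U\ominus V)\big((x,y),(x',y')\big)=U(x,x')-V(y,y'),\qquad d(U,V)=\inf_\gamma\|U\ominus V\|_\gamma ,$$

where $\gamma$ ranges over couplings of the node measures. On $[0,1]$, this pseudometric equals $\inf_\pi\|T_{U^\pi}-T_V\|$ over measure-preserving bijections. Indeed, the two infima agree on step functions and are continuous in $L^2$.

For independent samples $G_i\sim W_i$ of sizes $n_i\ge2$, we optimize each term of the decomposition over alignments:

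$$\varepsilon_i=\mathbb E\,d(G_i,W_i),\qquad \varepsilon_{\rm gra}=d(W_1,W_2).$$

Put $n=\min(n_1,n_2)$, $N=\max(n_1,n_2)$ and

$$\Delta=\left(\frac{\log^2N}{n}\right)^{1/6}.$$

The letters $c,C$ denote positive absolute constants.

**Stable models.** A map $\Phi$ from graphons to a normed space is *$L$-stable* if $\|\Phi(U)-\Phi(V)\|\le L\,d(U,V)$. Zhu et al. (Lemma 4.10) prove an inequality of this form under their PE assumptions, with $L=L_\theta C_{\rm PE}$ or $L_\theta(1+C_{\rm PE})$.

The best output bound valid for all $L$-stable models is exactly $L\,d(G_1,G_2)$. One fixed model attains it: $\Phi(U)=L\,(d(U,\Gamma))_\Gamma\in\ell_\infty$, indexed by the graphs $\Gamma$ with rational weights.

## 4 Theoretical Results

We first bound the cancellation and then reverse the decomposition. The longer proofs are in Appendix A.

### 4.1 Close Samples Have Close Graphons

**Theorem 4.1 (Limit on cancellation).** For all graphons $W_1,W_2$, with probability at least $1-Cn^{-1/4}$,

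$$d(G_1,G_2)\ge d(W_1,W_2)-C\Delta .$$

The same holds if $G_2=W_2$ is a fixed, unsampled graph on $n_2$ nodes.

The proof describes an alignment by about $n^{1/3}$ matched pairs. Alignments with the same description can be averaged at cost about $n^{-1/6}$. Conditioning on the description moves only about $n^{-1/3}$ of the node mass, and restoring that mass costs another $n^{-1/6}$.

### 4.2 The Decomposition Is Two-Sided

**Theorem 4.2 (Converse to the error decomposition).** For all graphons and sample sizes,

$$\max\left\{\varepsilon_{\rm gra},\frac{\varepsilon_1}{2},\frac{\varepsilon_2}{2}\right\}-C\Delta\ \le\ \mathbb E\,d(G_1,G_2)\ \le\ \varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2 .$$

In particular, the largest expected output gap of an $L$-stable model is at least

$$\tfrac L5(\varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2)-CL\Delta.$$

*Proof.* The upper bound is the triangle inequality. Put $\eta=\mathbb E\,d(G_1,G_2)$. Since $d\le1$, Theorem 4.1 gives $\varepsilon_{\rm gra}\le\eta+C\Delta$. Its second form, applied conditionally on $G_2$, gives $\mathbb E\,d(W_1,G_2)\le\eta+C\Delta$. Adding the two yields $\varepsilon_2\le2\eta+2C\Delta$. The bound on $\varepsilon_1$ is symmetric. ∎

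These results have two uses. Above the scale $\Delta$, an argument that uses only stability cannot drop any of the three terms. Also, any alignment found between two observed graphs, by any method, gives a high-confidence upper bound on the mismatch of their domains.

## 5 Examples

### 5.1 Sampling Can Hide a Gap of Order $n^{-1/6}$

**Theorem 5.1 (Sharpness).** For every sufficiently large $n$, there are graphons $W_1,W_2$ whose independent $n$-node samples satisfy

$$\mathbb E\,d(G_1,G_2)\le d(W_1,W_2)-\frac{n^{-1/6}}{(\log n)^C}.$$

**Parameters.** Let $\sigma=(\log n)^{-A}$, where $A$ is a large absolute constant. Let $D$ be the power of two with $D^3\le\sigma^2n<8D^3$. Set

$$\omega=D^{-1/2},\qquad\lambda=\sigma^{3/4}\omega .$$

Fix a Hadamard matrix $H\in\{\pm1\}^{D\times D}$, so $H^\top H=DI$.

**Nodes.** There are $k$ types, numbered by $\iota\in\{1,\dots,k\}$. Each carries a uniform measure of mass $1/k$. They are:

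- a star $S$ with $D$ arms of length $D$ and path metric $\rho$;
- a set $P=[D]$;
- a set $Q=[D]\times\{\pm1\}$;
- one atom $o_j$, forming its own type, for each marker function $p_j$ below.

On $S$, let $t$ be the distance to the center. Let $t_i$ equal $t$ on arm $i$ and zero elsewhere. Define

$$m_i=\sin t_i,\qquad e_i=\sin^2t_i,\qquad f=\sin2t\quad\text{on }S,\qquad h(a,b)=b\quad\text{on }Q.$$

Write ${\rm bit}_r(i)\in\{\pm1\}$ for the binary digits of $i-1$. The marker functions are:

1. $\omega2^{r/2}\cos(t/2^r)$ and $\omega2^{r/2}\sin(t/2^r)$ on $S$, for $0\le r\le\log_2D$;
2. for each digit $r$, the function equal to $\omega\,{\rm bit}_r(i)(\sqrt{1+t}-1)$ on arm $i$;
3. for each digit $r$, the function $\sqrt\sigma\,{\rm bit}_r(a)$ on $P$.

All functions are extended by zero to the other types. Note that $k=O(\log n)$.

**Graphons.** Define symmetric kernels $J,Z$, zero where unspecified, by

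$$\begin{aligned}
J(x,o_j)&=p_j(x)&&(x\in S\cup P),\\
J(x,a)&=\textstyle\sum_iH_{ai}m_i(x)&&(x\in S,\ a\in P),\\
Z(x,(a,b))&=\textstyle b\sum_iH_{ai}e_i(x)&&(x\in S,\ (a,b)\in Q).
\end{aligned}$$

Both are bounded by one in absolute value. Put

$$M(x,x')=\frac14+\frac{\iota(x)+\iota(x')}{4k}+\frac{J(x,x')}{16k},$$

$$W_1=M+\lambda(f\otimes h+h\otimes f),\qquad W_2=M+\sigma^2Z .$$

**Mechanism.** An alignment can reduce the mismatch only by correlating $f$ with the $e_i$, which requires moving nodes along the arms. Between the graphons, conservation of mass and the common kernel $M$ nearly forbid this. Between samples, the arms carry random surpluses that force such movement. The alignment on $Q$ then chooses $D$ signs so that the resulting correlations all reduce the mismatch.

### 5.2 Samples Can Agree More with Each Other than with Their Graphon

**Proposition 5.2 (An additive term is necessary).** For every $R>0$ there are a graphon $W$ and $c_R>0$ such that, with $W_1=W_2=W$ and all large $n_1=n_2=n$,

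$$\varepsilon_1\ge R\,\mathbb E\,d(G_1,G_2)+c_Rn^{-1/4}.$$

**Remark 5.3 (Unweighted graphs).** Deleting the diagonal and drawing independent Bernoulli edges changes the normalized adjacency matrix by $O(n^{-1/2})$ in expected operator norm (Latała, 2005). Theorems 4.2 and 5.1 and Proposition 5.2 therefore also hold for simple random graphs.

## 6 Conclusion

The largest amount of domain mismatch that sampling can conceal is $n^{-1/6}$, up to logarithms. Beyond that scale, the decomposition of Zhu et al. gives the worst-case output gap of stable models within a factor of five, for every pair of domains.

**Limitations.** The converse concerns the class of all stable models, and a particular backbone may transfer better. The graphons in Theorem 5.1 depend on $n$, and the logarithmic powers are not matched. The exponent $1/6$ is sharp when $\varepsilon_{\rm gra}$ has coefficient one, as in Theorems 4.1 and 4.2. If an arbitrary constant factor is allowed, our results place the best additive exponent between $1/6$ and $1/4$.

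## A Main Proofs

### A.1 Three Standard Tools

**(T1) Matrix Bernstein** (a special case of Tropp, 2012, Theorem 1.4). Let $\xi_1,\dots,\xi_s\in\mathbb R^r$ be i.i.d., with $|\xi|^2\le R$ and $\mathbb E\xi\xi^\top\preceq I$. For $0<\theta\le1$,

$$\mathbb P\Big(\big\|\tfrac1s\textstyle\sum_i\xi_i\xi_i^\top-\mathbb E\xi\xi^\top\big\|>\theta\Big)\le2r\,e^{-3s\theta^2/(8R)} .$$

**(T2) Removing mass.** If $\gamma^-\le\gamma$, then $\|K\|_{\gamma^-}\le\|K\|_\gamma$. If also $|K|\le1$ and the two masses are $1-\tau$ and $1$, then $\|K\|_\gamma\le\|K\|_{\gamma^-}+\sqrt{2\tau}$.

To see this, split the space into two copies carrying $\gamma^-$ and $\gamma-\gamma^-$. The first diagonal block is a compression. The other blocks have total Hilbert–Schmidt norm at most $\sqrt{2\tau}$.

**(T3) Perturbation.** If $u,v$ are orthonormal and $B$ is self-adjoint with $\|B\|\le\Lambda/4$, then

$$\|\Lambda(u\otimes v+v\otimes u)-B\|\le\Lambda-\langle u,Bv\rangle+|\langle u,Bu\rangle|+|\langle v,Bv\rangle|+\frac{2(\|Bu\|^2+\|Bv\|^2)}{\Lambda}.$$

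Indeed, let $w=(u+v)/\sqrt2$. At a unit vector with component $y$ orthogonal to $w$, the quadratic form is at most

$$\Lambda-\langle w,Bw\rangle+2\|Bw\|\|y\|-\tfrac\Lambda2\|y\|^2.$$

Maximize over $\|y\|$. Then repeat for the negated operator with $w=(u-v)/\sqrt2$.

### A.2 Proof of Theorem 4.1

We may assume that $\Delta$ is below a small absolute constant.

**Step 1: spectral truncation.** Let $\kappa=3\sqrt{\log n/n}$. Let $\phi(x)$ list the orthonormal eigenfunctions of $W_1$ with $|\lambda_j|>\kappa$. There are at most $\kappa^{-2}$ of them. Put

$$X_j(x)=\int W_1(x,x')\phi_j(x')\,d\mu_1(x'),$$

and use the versions $\phi_j=X_j/\lambda_j$. Bessel's inequality gives $|X|\le1$ and $|\phi|\le1/\kappa$. The symmetric remainder $R_1(x,x')=W_1(x,x')-\langle X(x),\phi(x')\rangle$ satisfies

$$\|R_1\|_{\mu_1}\le\kappa,\qquad\int R_1(x,x')^2d\mu_1(x')\le1,\qquad|R_1|\le2/\kappa .$$

Let $\hat R$ have off-diagonal entries $R_1(x_i,x_j)/n_1$ and zero diagonal. Counting closed four-step walks on four, three and two vertices gives

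$$\mathbb E\operatorname{tr}\hat R^4\le\kappa^2+2/n+4/(n\kappa)^2\le C\kappa^2.$$

The omitted diagonal has norm at most $2/(n\kappa)$. By Markov's inequality and (T1), with probability at least $1-Cn^{-1/3}\log n$,

$$\|R_1\|_{\hat\mu_1}\le2n^{-1/6},\qquad\int\phi\phi^\top d\hat\mu_1\preceq2I. \tag{1}$$

Define $Y,\psi,R_2$ likewise for $W_2$. In the unsampled case $\hat\mu_2=\mu_2$, and the analogue of (1) always holds.

Let $\mathcal E$ be the event that (1) holds on both sides and $d(G_1,G_2)<\eta$. It suffices to prove, for every $\eta$,

$$\mathbb P(\mathcal E)\ge1/n\quad\Longrightarrow\quad d(W_1,W_2)\le\eta+C\Delta. \tag{2}$$

For $z=(x,y)$, put $w(z)=(X(x),-Y(y))$ and $\chi(z)=(\phi(x),\psi(y))$. The kernel $K_0(z,z')=\langle w(z),\chi(z')\rangle$ is symmetric. On $\mathcal E$, choose a coupling $\gamma$ of the empirical measures with

$$\|K_0\|_\gamma\le\eta+4n^{-1/6},\qquad\int\chi\chi^\top d\gamma\preceq4I. \tag{3}$$

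Taking the first suitable rational coupling matrix makes this choice measurable.

**Step 2: a short description of the coupling.** Write $q_\gamma(v)=\|\langle w,v\rangle\|_{L^2(\gamma)}$. Set

$$s=\lceil(n\log N)^{1/3}\rceil,\qquad\epsilon=4\sqrt{\log n/s}\le4\Delta.$$

We claim that the uniform measure $\zeta$ on some list of $s$ node pairs satisfies

$$|q_\zeta(v)-q_\gamma(v)|\le3\epsilon|v|\quad\text{for all }v. \tag{4}$$

Draw the pairs independently from $\gamma$, and let $\Sigma=\int ww^\top d\gamma$. For each dyadic $\theta\in[\epsilon/2,1]$, apply (T1) to $(\Sigma+\epsilon^2\theta^{-2}I)^{-1/2}w$. Its squared norm is at most $2\theta^2/\epsilon^2$ and its dimension is at most $n$, so the failure probability is at most $2n^{-2}$. Hence some list satisfies

$$|q_\zeta(v)^2-q_\gamma(v)^2|\le\theta q_\gamma(v)^2+\epsilon^2/\theta$$

for all these $\theta$ and all unit $v$. Since $q_\gamma(v)\le\sqrt2$, we can choose $\theta$ within a factor two of $\min(1,\epsilon/q_\gamma(v))$. The right side is then at most $3\epsilon\max(q_\gamma(v),\epsilon)$, which proves (4).

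**Step 3: conditioning on the description.** For each outcome in $\mathcal E$, take the first list satisfying (4). There are at most $N^{2s}$ lists of indices, so one list is chosen on an event $\mathcal E'\subseteq\mathcal E$ of probability at least $N^{-2s-1}$.

By Fubini, we can fix the latent positions of the listed nodes so that $\mathcal E'$ still has at least this probability. Let $\mathbb Q$ be the law with these positions fixed, conditioned on $\mathcal E'$. Under $\mathbb Q$, the measure $\zeta$ is deterministic.

The remaining positions have relative entropy at most $(2s+1)\log N$ with respect to their product law. Superadditivity of relative entropy and Pinsker's inequality show that $\bar\mu_i=\mathbb E_{\mathbb Q}\hat\mu_i$ satisfies

$${\rm TV}(\bar\mu_i,\mu_i)\le\frac sn+\sqrt{\frac{(2s+1)\log N}{2n}}\le C\Delta^2. \tag{5}$$

**Step 4: averaging the couplings.** Let $\bar\gamma=\mathbb E_{\mathbb Q}\gamma$, and fix one realization $\gamma$. Since $q_{\bar\gamma}^2=\mathbb E_{\mathbb Q}q_\gamma^2$, inequality (4) gives

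$$q_{\bar\gamma}(v)\le q_\gamma(v)+6\epsilon|v|.$$

The measure $\bar\gamma$ also inherits the covariance bound in (3).

For $\alpha,\alpha'\in\{\gamma,\bar\gamma\}$, let $\beta(\alpha,\alpha')$ be the norm of $K_0:L^2(\alpha')\to L^2(\alpha)$. It is symmetric in its arguments, and

$$\beta(\alpha,\alpha')=\sup_{\|u\|_{L^2(\alpha')}\le1}q_\alpha\Big(\int\chi u\,d\alpha'\Big).$$

The vector in parentheses has length at most two. Changing one argument at a time gives

$$\beta(\bar\gamma,\bar\gamma)\le\beta(\gamma,\bar\gamma)+12\epsilon\le\beta(\gamma,\gamma)+24\epsilon\le\eta+C\Delta .$$

**Step 5: restoring the marginals.** Multiply $\bar\gamma$ by $a_1(x)a_2(y)$, where $a_i=d(\bar\mu_i\wedge\mu_i)/d\bar\mu_i$. The resulting measure $\gamma^-$ has marginals dominated by $\mu_1,\mu_2$. By (5), its mass is at least $1-C\Delta^2$. By (T2),

$$\|W_1\ominus W_2\|_{\gamma^-}\le\|K_0\|_{\bar\gamma}+2\kappa .$$

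Complete $\gamma^-$ to a coupling of $\mu_1,\mu_2$. By (T2) again, this adds at most $C\Delta$, proving (2). ∎

### A.3 Proof of Theorem 5.1

Here $\lesssim$ and $\tilde O$ hide a factor $(\log n)^C$, where $C$ **does not depend on $A$**. We take $n$ large in terms of $A$, so that $1/D$ and $n^{-1/4}$ are below $\sigma^4\omega$. Put $\Lambda=\lambda\|f\|_{L^2(\mu)}\|h\|_{L^2(\mu)}$, which is of order $\lambda/k$.

For any coupling,

$$W_1\ominus W_2=\lambda(f\otimes h+h\otimes f)-E-\sigma^2Z,\qquad E=M(y,y')-M(x,x'). \tag{6}$$

In this formula, $f,h$ act on first coordinates and $Z$ acts on second coordinates. Call a pair $(x,y)$ *mixed* if its two types differ.

**Step 0: three properties of the construction.** First, each $p_j$ is $\omega$-Lipschitz on $S$, and

$$\max_j|p_j(x)-p_j(y)|^2\ge c\min(\rho,\rho^2)/D,\qquad\rho=\rho(x,y). \tag{7}$$

For points on one arm, use the first marker family with the least $2^r\ge\max(1,\rho)$. For points on different arms, use a differing digit in the second family.

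Second, for an $L$-Lipschitz $p$ on $S$, let $p^*(x)=\int f\,dp$ along the path from the center to $x$. Integrating $(f(x)-f)\,dp$ from $x$ to $y$ gives

$$\big|f(x)(p(y)-p(x))-(p^*(y)-p^*(x))\big|\le2L\min(\rho,\rho^2). \tag{8}$$

The left side vanishes if $p$ is supported on an arm containing neither point. Direct integration gives

$$e_i^*=\frac{t_i}2-\frac{\sin4t_i}8,\qquad|m_i^*|\le\frac43,\qquad|p_j^*|\le\sqrt D,\qquad\Big|\int fe_i\,d\mu\Big|\le D^{-2}.$$

Third, $H^\top H=DI$ and the $e_i$ have disjoint supports of mass at most $1/D$. Hence $\|Z\|_\mu\le\omega$.

**Step 1: the graphons are far apart.** We show that

$$d(W_1,W_2)\ge\Lambda-\tilde O(\sigma^{25/8}\omega). \tag{9}$$

It suffices to consider couplings with $\|W_1\ominus W_2\|_\gamma\le\Lambda$. For these, (6) gives $\|E\|_\gamma\le3\lambda$.

*Types are preserved.* The $M$-degrees of points of different types differ by at least $1/(8k)$. Applying $E$ to the constant function shows that mixed pairs have mass $\lesssim\lambda^2$. In particular, each $(o_j,o_j)$ has mass at least $1/(2k)$.

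*Markers limit movement.* Applying $E$ to the indicator of $(o_j,o_j)$ gives

$$\int_{\rm unmixed}(p_j(y)-p_j(x))^2d\gamma\lesssim\lambda^2.$$

By (7),

$$\int_{S\times S}\min(\rho,\rho^2)\,d\gamma\lesssim D\lambda^2=\sigma^{3/2}. \tag{10}$$

By the third marker family, unequal pairs in $P\times P$ have mass $\lesssim\lambda^2/\sigma=\sigma^{1/2}/D$. For large $A$, every $(a,a)\in P\times P$ therefore has mass at least $1/(2kD)$.

*Each arm has small correlation.* Define

$$\delta_i=(m_i(y)-m_i(x))\mathbf 1_{S\times S},\qquad g_i'=\int_{S\times S}f(x)(e_i(y)-e_i(x))\,d\gamma.$$

At $(a,a)$, the function $E\delta_i$ equals $(16k)^{-1}\sum_{i'}H_{ai'}\langle\delta_{i'},\delta_i\rangle$. Orthogonality of $H$ gives $\|\delta_i\|^2\lesssim\|E\delta_i\|$, so $\|\delta_i\|\lesssim\lambda$. Since $e_i=m_i^2$ and $\delta_i$ is supported on mass at most $2/D$,

$$|g'|_\infty\lesssim\lambda\omega=\sigma^{3/4}/D .$$

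*The total correlation is small.* Both marginals equal $\mu$, so $\int(e_i^*(y)-e_i^*(x))\,d\gamma=0$. As $\sum_i|e_i^*|\le D$, mixed pairs contribute $\lesssim D\lambda^2$ in total absolute value to these integrals. Each pair meets at most two arms, so (8) and (10) give $|g'|_1\lesssim\sigma^{3/2}$. Therefore

$$|g'|_2\le\sqrt{|g'|_1|g'|_\infty}\lesssim\sigma^{9/8}\omega.$$

Now put $g_i=\int f(x)e_i(y)\,d\gamma$. The bounds on $\int fe_i\,d\mu$ and on the mixed mass give $|g-g'|_1\lesssim1/D$. At a pair with second coordinate $(a,b)\in Q$,

$$Zf=b\,(Hg)_a. \tag{11}$$

Elsewhere, $|Zf|$ is at most the mixed mass. Hence $|\langle h,Zf\rangle|\lesssim\sigma^{9/8}\omega$. Only mixed pairs contribute to $\langle h,Ef\rangle$, so it is $\tilde O(1/D)$. Testing (6) against $f$ and $h$ proves (9).

**Step 2: matching the samples.** Let $\hat\mu_1,\hat\mu_2$ be the empirical measures, and write $\xi(p)=\int p\,d(\hat\mu_2-\hat\mu_1)$. Note that $(nD)^{-1/2}\le\sigma/D^2$. By Bernstein's inequality, with probability at least $1-n^{-2}$, both empirical measures have the following integration errors:

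- $\tilde O(\sigma/D^2)$ for $m_i^*$, for $fe_i$, for indicators of points of $P\cup Q$, and for indicators of arm segments ending at a tip;
- $\tilde O(n^{-1/2})$ for type indicators, $f^2$ and $\omega p_j^*$.

For the segments, use a grid of mesh $\sigma$ and monotonicity. We work on this event.

Put $z_i=\xi(e_i^*)$, and let $s_a\in\{\pm1\}$ be the sign of $(Hz)_a$. Match the two samples as follows, carrying out each instruction as far as possible.

1. On each arm, pair points in order from the tip. Then pair the remaining star points across arms.
2. In $P$, pair equal labels. Then pair the remaining points of $P$.
3. In $Q$, pair $(a,b)$ with $(a,s_ab)$. Then pair the remaining points of $Q$.
4. Pair equal markers. Then pair everything left.

Let $\gamma$ be the resulting coupling. Mixed pairs have mass $\lesssim n^{-1/2}$.

An arm has density $1/(kD^2)$, so the points left after pairing within it lie within $\tilde O(\sigma)$ of the center. For the same reason, all star pairs have $\rho\lesssim\sigma$. The pairs meeting a given arm have mass $O(1/D)$. In $P$ and $Q$, mass $\lesssim\sigma/D^2$ per label misses its intended partner.

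Apply (8) to each star pair, and compare each leftover star point with the center. This yields

$$\int_{S\times S}f(x)(p(y)-p(x))\,d\gamma=\xi(p^*)+
\begin{cases}\tilde O(\sigma^2\omega),&p=p_j|_S,\\ \tilde O(\sigma^2/D),&p=m_i\text{ or }e_i.\end{cases} \tag{12}$$

**Step 3: the common kernel costs little.** We claim that

$$\|E\|_\gamma\lesssim\sigma\omega,\qquad\|Ef\|+\|Eh\|\lesssim\sigma^2\omega. \tag{13}$$

Rows and columns of mixed pairs have Hilbert–Schmidt norm $\lesssim n^{-1/4}$ and may be discarded. The remaining kernel annihilates $h$. Up to the factor $1/(16k)$, it consists of three blocks and their transposes.

- *Star–marker.* The entries are $\tilde O(\sigma\omega)$. By (12) and $|\xi(p_j^*)|\lesssim1/D$, the image of $f$ has norm $\lesssim\sigma^2\omega$.
- *$P$–marker.* The entries are at most $2\sqrt\sigma$ in absolute value, on rows of mass $\lesssim\sigma/D$. The norm is $\lesssim\sigma\omega$, and $f$ is annihilated.
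- *Star–$P$.* With $\delta_i$ defined as before, the entry at $((x,y),(a,a'))$ is
$$\sum_iH_{a'i}\delta_i(x,y)+\sum_i(H_{a'i}-H_{ai})m_i(x).$$

For the last block, let $u$ be a unit function. By orthogonality of $H$, the first sum maps $u$ to squared norm at most $C\sum_i\langle\delta_i,u\rangle^2$. This is $\lesssim\sigma^2/D$, because $\|\delta_i\|^2\lesssim\sigma^2/D$ and each pair meets at most two arms. By (12), $|\langle\delta_i,f\rangle|\lesssim\sigma^2/D$, so the image of $f$ has squared norm $\lesssim\sigma^4/D$.

The second sum is supported on $a\ne a'$. It maps $u$ to squared norm

$$\lesssim\frac{\sigma}{D^2}\cdot D\sum_i\langle m_i,u\rangle^2\lesssim D^{-2}.$$

This proves (13). The argument of Step 0 also gives $\|Z\|_\gamma\le C\omega$.

**Step 4: the noise reduces the mismatch.** Define $g$ as in Step 1, for the present coupling. By (12) and $|\int fe_i\,d\hat\mu_1|\lesssim D^{-2}$, we have $|g-z|_2\lesssim\sigma^2\omega$.

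By (11), $h\cdot Zf=s_a(Hg)_a$ on intended $Q$-pairs with label $a$. These pairs have mass $1/(kD)+\tilde O(D^{-2})$. All other pairs in the support of $h$ have total mass $\lesssim1/D$. Since $|Zf|\le1$,

$$\langle h,Zf\rangle\ge\frac1{kD}\sum_a|(Hz)_a|-\tilde O(\sigma^2\omega).$$

Apply (T3) to (6), with $B=E+\sigma^2Z$ and with $f,h$ normalized. The empirical value of $\Lambda$ differs from $\Lambda$ by $\tilde O(n^{-1/2})$. The norm hypothesis holds for large $A$, since $\|B\|/\Lambda\lesssim\sigma^{1/4}$. Only mixed pairs contribute to $\langle f,Bf\rangle$, $\langle h,Bh\rangle$ and $\langle h,Ef\rangle$. The quadratic remainder is $\lesssim\sigma^4\omega^2/\lambda$. Thus

$$d(G_1,G_2)\le\Lambda-\frac{\sigma^2}{kD}\sum_a|(Hz)_a|+\tilde O(\sigma^{13/4}\omega). \tag{14}$$

**Step 5: taking expectations.** Put $\Psi_a=\sum_iH_{ai}e_i^*$. Unconditionally, $(Hz)_a$ is the average of $n$ independent copies of $\Psi_a(y)-\Psi_a(x)$, with $x,y\sim\mu$ independent. This variable is symmetric and bounded by $2D$. Its variance is at least $cD^2/k$, as one sees by taking $x\notin S$ and $y$ in the outer half of an arm.

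For large $n$, the fourth moment of the average is therefore at most four times its squared variance. Hölder's inequality gives

$$\mathbb E|(Hz)_a|\ge cD/\sqrt{kn}\ge c'k^{-1/2}\sigma\omega .$$

The exceptional event of Step 2 changes the expectation of (14) by $O(D/n^2)$. Combining with (9),

$$d(W_1,W_2)-\mathbb E\,d(G_1,G_2)\ge\sigma^3\omega\big(ck^{-3/2}-\tilde O(\sigma^{1/8})\big).$$

Choose $A$ so that the first term in parentheses is at least twice the second. Since $\omega\ge n^{-1/6}$, the theorem follows. ∎

### A.4 Proof of Proposition 5.2

Let $W_p$ consist of $\ell$ disjoint cliques with masses $p_1,\dots,p_\ell$, and let $W$ have equal masses. A sample from $W$ is $W_{\hat p}$, where $\hat p$ is a multinomial frequency vector.

**Step 1: distance to the graphon.** Suppose the largest clique of $W_p$ has mass $p_1=1/\ell+\theta$. A coupling sends masses $a_j\le1/\ell$ from it to the cliques of $W$. Testing on its indicator gives squared operator norm at least

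$$p_1^{-1}\sum_ja_j(p_1-a_j)^2.$$

At most one $a_j$ exceeds $p_1/2$, and the others sum to at least $\theta$. Hence $d(W_p,W)^2\ge\theta/(4\ell)$.

**Step 2: distance between samples.** Suppose $|p-p'|_\infty\le\theta$ and all masses are at most $2/\ell$. Match mass $\min(p_j,p_j')$ within clique $j$, and couple the rest arbitrarily. The difference kernel vanishes between pairs matched within cliques. Restricted to the other columns, each of the two kernels is block diagonal, with block norms at most $\sqrt{2\theta/\ell}$. Thus $d(W_p,W_{p'})\le4\sqrt{2\theta/\ell}$. We may sort $p$ and $p'$ before using this bound.

**Step 3: sorting removes most of the fluctuation.** For fixed $\ell$, the vector $\sqrt{n\ell}\,(\hat p_j-1/\ell)_j$ converges in law to $(g_j-\bar g)_j$, with bounded second moments. Here $g$ is a standard Gaussian vector and $\bar g$ is its coordinate average.

Each order statistic $g_{(j)}$ is a 1-Lipschitz function of $g$, hence subgaussian about its mean. The means increase with $j$ and lie in $[-\sqrt{2\log\ell},\sqrt{2\log\ell}]$. Group the indices by the integer part of their mean. A union bound over the first and last index of each group, followed by monotonicity, gives

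$$\mathbb E\max_j|g_{(j)}-\mathbb Eg_{(j)}|\le C\sqrt{\log\log\ell}.$$

For large $\ell$, Steps 1 and 2 now give

$$\liminf_n n^{1/4}\ell^{3/4}\varepsilon_1\ge c(\log\ell)^{1/4},\qquad
\limsup_n n^{1/4}\ell^{3/4}\,\mathbb E\,d(G_1,G_2)\le C(\log\log\ell)^{1/4}.$$

Taking $\ell$ large in terms of $R$ completes the proof. ∎
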